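\documentclass[conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Jh}{\widehat{J}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supn}[1]{\|#1\|_\infty}
\DeclareMathOperator{\av}{av}

\numberwithin{equation}{section}

\begin{document}

\title{Sharp uniform convergence rates for a neural network estimator of the Jacobian matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove sharp uniform error bounds for the algorithm of Latr\'emoli\`ere, Narayanappa and Vojt\v{e}chovsk\'y, which trains a neural network on pairs of nearby sample points to estimate the Jacobian matrix $J$ of an unknown function of $d$ variables. Their theorem gives an error $O(\eps)$ on an $\eps$-dense sample, provided that every point has $d$ nearly orthogonal neighbors and that every training residual is small. We remove both conditions for networks that nearly minimize the mean squared loss under a smoothness constraint, and we improve the order of convergence.

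Suppose that $J$ has H\"older smoothness $\beta$ and that the $N$ sample points are random, so that $\eps$ is of order $(\log N/N)^{1/d}$. For $\beta>1$, the original loss yields the error $(\log N/N^2)^{2\beta/(d(\beta+3))}$, roughly $\eps^{4\beta/(\beta+3)}$, when the search radius is chosen well. No other radius does better when all neighbors within the radius are used. If the linear approximation in the loss is replaced by a quadrature rule, the error is $O(\eps^\beta)$ for every $\beta>0$, even with one neighbor per point, and no estimator does better.
\end{abstract}

\section{Introduction}

\subsection{The problem}

Let $F:U\subseteq\R^d\to\R^c$ be known only on a finite set $X$. Latr\'emoli\`ere, Narayanappa and Vojt\v{e}chovsk\'y \cite{LNV} estimate the Jacobian matrix $J$ of $F$ by a neural network $\Jh$ trained to minimize the mean of
\begin{equation}\label{Eq:Original}
  \frac{|F(b)-F(a)-\Jh(a)(b-a)|^2}{|b-a|^2},
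\end{equation}
where $a\in X$ and $b$ is one of the $k_{max}$ nearest neighbors of $a$ within a radius $r_{max}$. Their main theorem bounds the uniform error of $\Jh$ by $C\eps$. It assumes that $F$ has bounded second derivatives, that $\Jh$ is Lipschitz, that $X$ is $\eps$-dense, that every sample point has $d$ neighbors in nearly orthogonal directions, and that \eqref{Eq:Original} is at most $\eps^2$ for \emph{every} training pair.

This leaves three difficulties. The algorithm minimizes a mean, and a mean of size $\eps^2$ is compatible with an error of size $\eps^{2/(d+2)}$ (Remark \ref{Rm:Tau}). For random samples with $d\ge2$ and fixed $k_{max}$, the orthogonality condition fails with probability tending to one (Remark \ref{Rm:Fails}). Finally, the bound is of first order, no matter how smooth $F$ is.

\subsection{The results}

We resolve these difficulties for networks that nearly minimize the loss under a bound on their H\"older seminorm of order $\beta$. For $\beta=1$ this is the Lipschitz bound of \cite{LNV}. Our main result, Theorem \ref{Th:Main}, is deterministic. Theorem \ref{Th:Random} applies it to $N$ random points, and Theorem \ref{Th:Lower} gives matching lower bounds, logarithms included. Table \ref{Tb:Rates} compares the exponents.

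\begin{table}[!ht]
\centering
\caption{The exponent $p$ in the uniform error $N^{-p/d}$, up to logarithms, when $J$ has smoothness $\beta\ge1$.}\label{Tb:Rates}
\begin{tabular}{lcccc}
\toprule
 & $p$ & $\beta=2$ & $\beta=3$ & $\beta\to\infty$\\
\midrule
bound of \cite{LNV} & $1$ & $1$ & $1$ & $1$\\
original loss & $4\beta/(\beta+3)$ & $8/5$ & $2$ & $4$\\
quadrature loss & $\beta$ & $2$ & $3$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

The proofs rest on three ideas:
\begin{itemize}
\item One can blend $\Jh$ with $J$ near the point of largest error, using an exponentially decaying cutoff, without violating the smoothness constraint. A minimizer of the mean loss must therefore fit well everywhere.
\item A smooth network combines directional information from different sample points, so no single point needs $d$ independent directions.
\item A random sample contains many pairs that are far closer than the typical spacing. A small search radius selects these pairs in both orders, and the first order errors of the two orders nearly cancel.
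\end{itemize}

\section{Related results}

\subsection{Learning gradients from pairs of points}

A pairwise loss based on linear approximations was used with kernel methods by Mukherjee and Zhou \cite{MZ}, and with neural networks, for black-box optimization, in \cite{EGL}. Pointwise bounds for gradients fitted locally on nearest neighbors appear in \cite{ACP}. Lorraine and Hossain \cite{JacNet} train a network for the Jacobian matrix through numerical line integrals. Our quadrature loss applies their idea to the short segments between neighbors. The use of unusually close pairs is familiar from other statistical problems, see for instance \cite{CJN}.

\subsection{Uniform bounds for networks and for least squares}

For noisy data, $L^2$ bounds on the gradient of a penalized network are proved in \cite{DDJY,XY}, and Imaizumi \cite{Imaizumi} obtains uniform bounds for the function itself by adversarial training.

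The closest work in method is that of Schmidt-Hieber and Zamolodtchikov \cite{SZ}. They prove optimal uniform bounds for least squares regression over Lipschitz functions of one variable by perturbing the minimizer locally, assuming that the true function satisfies the constraint with a margin. We use the same strategy and the same kind of margin. The recent paper \cite{Pert} treats noisy Lipschitz regression in several variables by local perturbations, and finds least squares suboptimal for $d\ge3$. Our perturbation applies to matrix valued maps of any smoothness that are observed in one direction at a time. It is in the spirit of the decay estimates for $L^2$ projections onto finite element spaces \cite{DDW}.

\subsection{Recovery from scattered data}

Local polynomial fitting recovers a smooth function and its derivatives from exact values at the optimal order \cite{Wendland}. For random points see \cite{Bauer,KS}. Thus the rate $(\log N/N)^{\beta/d}$ is the classical benchmark, and its lower bound, Theorem \ref{Th:Lower}(i), is a standard argument that we include for completeness.

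\medskip

What is new here, to our knowledge, is that \emph{a single network fitted to nearest neighbor pairs by least squares attains this benchmark in the uniform norm}, together with the matching upper and lower bounds for the original loss \eqref{Eq:Original}.

\section{Preliminaries}

This section fixes the notation and records a standard interpolation inequality.

\subsection{Notation}

Throughout, $U\subseteq\R^d$ is open, bounded and convex. (Convexity is implicit in \cite{LNV}, where Taylor's formula is applied between arbitrary points of $U$.) We write $|x|$ for the Euclidean norm, $B(x,t)$ for a closed ball, and $\|\cdot\|$ for the operator norm. For $G:U\to\R^{c\times d}$, let $\supn{G}=\sup_{x\in U}\|G(x)\|$.

We write $f\lesssim g$ if $f\le Cg$, where $C$ depends only on $U$, $c$ and the constants $\beta$, $L$, $\Lambda$, $A$ introduced below, unless stated otherwise. We write $f\asymp g$ if $f\lesssim g\lesssim f$. Shrinking a fixed cube in $U$ toward $x$ shows that, for $x\in U$ and $0<t\le1$,
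\begin{equation}\label{Eq:Cube}
  U\cap B(x,t)\text{ contains a cube of side }\gtrsim t.
\end{equation}
All cubes are parallel to the axes.

\subsection{H\"older seminorms}

Fix $\beta>0$ and write $\beta=m+\kappa$ with an integer $m\ge0$ and $0<\kappa\le1$. For $G$ of class $C^m$, let
\[
  [G]_\beta=\max_{|\gamma|=m}\ \sup_{x\ne y}\frac{\|\partial^\gamma G(x)-\partial^\gamma G(y)\|}{|x-y|^\kappa}.
\]
In particular, $[G]_1$ is the Lipschitz constant of $G$. The value $G(y)$ differs from the Taylor polynomial of degree $m$ centered at $x$ by $\lesssim[G]_\beta|y-x|^\beta$. Hence $G$ is bounded if $[G]_\beta$ is finite.

\begin{lemma}\label{Lm:Interp}
Let $0<t\le1$, $\supn{G}\le M$ and $[G]_\beta\le Mt^{-\beta}$. Then for $|\gamma|\le m$ and $x,y\in U$,
\begin{align*}
  \supn{\partial^\gamma G}&\lesssim Mt^{-|\gamma|},\\
  \|\partial^\gamma G(x)-\partial^\gamma G(y)\|&\lesssim Mt^{-|\gamma|}(|x-y|/t)^\kappa.
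\end{align*}
\end{lemma}
\begin{proof}
The Taylor polynomial of $G$ at $x$ has norm $\lesssim M$ on the cube in \eqref{Eq:Cube}. After rescaling by $t$, the first bound follows from the equivalence of norms on polynomials of degree at most $m$. For $|\gamma|=m$, the second bound is a hypothesis. For $|\gamma|<m$, the first bound and the mean value inequality give the estimate $Mt^{-|\gamma|}\min(1,|x-y|/t)$, which suffices.
\end{proof}

\section{The algorithm}

\subsection{The training pairs}

As in \cite{LNV}, the training set $D$ consists of the ordered pairs $e=(a,b)$ of distinct points of $X$ such that $b$ is among the $k_{max}$ nearest neighbors of $a$ and $|b-a|<r_{max}$. We put
\[
  \ell_e=|b-a|,\quad u_e=\frac{b-a}{\ell_e},\quad z_e=\frac{F(b)-F(a)}{\ell_e},
\]
and $\bar e=(b,a)$. The average of a quantity $f_e$ over $D$ is
\[
  \av f_e=\sum_{e\in D}\omega_ef_e.
\]
The algorithm uses the weights $\omega_e=1/|D|$, and so do all our results on random samples. Theorem \ref{Th:Main} allows any positive weights with sum $1$. We call $D$ \emph{symmetric} if $\bar e\in D$ and $\omega_{\bar e}=\omega_e$ for every $e\in D$.

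\subsection{The loss function}

For a probability measure $\mu$ on $[0,1]$, define
\begin{align*}
  T_eG&=\int_0^1G(a+s(b-a))\,u_e\,d\mu(s),\\
  \Loss(G)&=\av|z_e-T_eG|^2.
\end{align*}
The point mass $\mu=\delta_0$ gives the \emph{original loss} \eqref{Eq:Original}. We call $\Loss$ a \emph{quadrature loss} if $\int P\,d\mu=\int_0^1P(s)\,ds$ for all polynomials $P$ of degree at most $m$.

For $\beta\le1$, the original loss is itself a quadrature loss. For $\beta\le2$, it suffices to evaluate the network at the midpoint of $a$ and $b$. In general one can use the Gauss--Legendre rule with $\lceil\beta/2\rceil$ nodes. No further values of $F$ are needed.

Let $\rho_e=z_e-T_eJ$ be the residual of the true Jacobian matrix. We have $z_e=\int_0^1J(a+s(b-a))u_e\,ds$. Subtracting from $J$ its Taylor polynomial at $a$, we see that a quadrature loss satisfies
\begin{equation}\label{Eq:Residual}
  |\rho_e|\lesssim[J]_\beta\,\ell_e^\beta.
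\end{equation}

\section{Convergence of the Jacobian matrix estimator}

In this section we prove the deterministic error bound, verify its sampling assumption for random points, and show that networks can meet its training assumption.

\subsection{The assumptions}

The first assumption concerns the smoothness of $F$.

\begin{assumption}\label{As:F}
There is $L>0$ such that $[J]_\beta\le L$. If $\beta>1$, then also $[J]_1\le L$.
\end{assumption}

The second assumption constrains the network, with some room to spare.

\begin{assumption}\label{As:Net}
There is $\Lambda>L$ such that $[\Jh]_\beta\le\Lambda$.
\end{assumption}

The third assumption says that, at a scale $\eps$, the training pairs are evenly spread in position and in direction. It asks nothing of an individual sample point. Let
\[
  D_x=\{(a,b)\in D:|a-x|\le\eps\},\quad \omega(D_x)=\sum_{e\in D_x}\omega_e.
\]

\begin{assumption}\label{As:Set}
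We have $\ell_e\le\eps$ for all $e\in D$, and there is $A\ge1$ such that for all $x\in U$ and $v\in\R^d$,
\begin{gather*}
  A^{-1}\eps^d\le\omega(D_x)\le A\eps^d,\\
  \sum_{e\in D_x}\omega_e\langle u_e,v\rangle^2\ge A^{-1}\omega(D_x)|v|^2.
\end{gather*}
\end{assumption}

\begin{remark}\label{Rm:Compare}
The sampling assumption of \cite{LNV} implies Assumption \ref{As:Set} for suitable weights. There $X$ is $\eps$-dense, and every point has at most $k_{max}$ relevant neighbors, all within distance $R\eps$. Some $d$ of their directions have pairwise inner products at most $\alpha/d$ in absolute value, with $\alpha<1$. The eigenvalues of the Gram matrix of these directions are at least $1-\alpha$, so $\sum\langle u_e,v\rangle^2\ge(1-\alpha)|v|^2$ at every point.

Take a grid of cubes of diameter $\eps$, and give equal weight to the $\asymp\eps^{-d}$ occupied cubes. Divide it equally among the points of a cube, and then among the pairs starting at a point. Assumption \ref{As:Set} then holds at the scale $\max(2,R)\eps$, with $A$ depending only on $U$, $R$, $\alpha$ and $k_{max}$. If the number of points per cube is bounded, equal weights work as well.
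\end{remark}

The last assumption says that training nearly minimizes the loss. It does not presume that the minimum is small.

\begin{assumption}\label{As:Train}
For some $0\le\tau\le1$, we have $\Loss(\Jh)\le\Loss(G)+\tau$ for all $G:U\to\R^{c\times d}$ with $[G]_\beta\le\Lambda$.
\end{assumption}

\subsection{A proof of convergence}

A \emph{cutoff at scale $h$} is a smooth function $\varphi:U\to(0,1]$ such that
\[
  |\partial^\gamma\varphi|\le C_0h^{-|\gamma|}\varphi\quad\text{for }|\gamma|\le m+1.
\]
We fix $C_0=C_0(d,m)\ge1$ so large that
\begin{equation}\label{Eq:Cutoff}
  \varphi(x)=\exp\Bigl(-\sqrt{1+|x-x_0|^2/h^2}\Bigr)
\end{equation}
qualifies for all $x_0$ and $h$. Since $|\nabla\log\varphi|\lesssim1/h$, a cutoff satisfies $\varphi(x)\asymp\varphi(y)$ whenever $|x-y|\lesssim h$.

The following lemma is the key to both the upper and the lower bounds.

\begin{lemma}\label{Lm:Blend}
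There is $K\ge1$, depending only on $U$, $c$, $\beta$, $L$ and $\Lambda$, with the following property. Let $[G]_\beta\le\Lambda$, $[H]_\beta\le L$ and $\supn{G-H}\le2\Lambda t^\beta$, where $0<t\le1$. If $\varphi$ is a cutoff at scale $h=Kt$, then
\[
  [(1-\varphi)G+\varphi H]_\beta\le\Lambda.
\]
\end{lemma}
\begin{proof}
Let $\Delta=G-H$. Fix $|\gamma|=m$ and distinct $x,y\in U$, labeled so that $\varphi(x)\ge\varphi(y)$. Write $\delta f=f(x)-f(y)$. For $|\nu|\le m$ we have
\begin{equation}\label{Eq:DeltaPhi}
  |\delta\partial^\nu\varphi|\lesssim h^{-|\nu|}\varphi(x)(|x-y|/h)^\kappa,
\end{equation}
by the mean value inequality if $|x-y|\le h$, and by the triangle inequality otherwise. By the Leibniz rule,
\begin{align*}
  \delta\partial^\gamma(\varphi\Delta)=\sum_{\nu\le\gamma}\binom{\gamma}{\nu}\bigl(&\partial^\nu\varphi(x)\,\delta\partial^{\gamma-\nu}\Delta\\
  &+(\delta\partial^\nu\varphi)\,\partial^{\gamma-\nu}\Delta(y)\bigr).
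\end{align*}
Lemma \ref{Lm:Interp} applies to $\Delta$ with $M=2\Lambda t^\beta$. Together with \eqref{Eq:DeltaPhi}, it bounds the two products in the sum by constant multiples of
\[
  K^{-|\nu|}\varphi(x)|x-y|^\kappa\quad\text{and}\quad K^{-|\nu|-\kappa}\varphi(x)|x-y|^\kappa,
\]
respectively. Separating the first product with $\nu=0$, we get
\[
  \delta\partial^\gamma(G-\varphi\Delta)=(1-\varphi(x))\,\delta\partial^\gamma G+\varphi(x)\,\delta\partial^\gamma H+E,
\]
where $\|E\|\le C_1K^{-\kappa}\varphi(x)|x-y|^\kappa$ and $C_1$ does not depend on $K$. Therefore
\[
  \frac{\|\delta\partial^\gamma(G-\varphi\Delta)\|}{|x-y|^\kappa}\le\Lambda-\varphi(x)(\Lambda-L-C_1K^{-\kappa}).
\]
It remains to choose $K$ with $C_1K^{-\kappa}\le\Lambda-L$.
\end{proof}

We come to the main result.

\begin{theorem}\label{Th:Main}
There are $\eps_0>0$ and $C$, depending only on $U$, $c$, $\beta$, $L$, $\Lambda$ and $A$, such that the following statements hold under Assumptions \ref{As:F}--\ref{As:Set} with $\eps\le\eps_0$.
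\begin{enumerate}
\item[(i)] If Assumption \ref{As:Train} holds for a quadrature loss, then
\[
  \supn{\Jh-J}\le C\bigl(\eps^\beta+\tau^{\frac{\beta}{2\beta+d}}\bigr).
\]
\item[(ii)] Let $\beta>1$, let $D$ be symmetric, and let $\ell_e\le r\le\eps$ for all $e\in D$. If Assumption \ref{As:Train} holds for the original loss, then
\[
  \supn{\Jh-J}\le C\bigl(\eps^\beta+r^{\frac{2\beta}{\beta+1}}+\tau^{\frac{\beta}{2\beta+d}}\bigr).
\]
\item[(iii)] If, for a quadrature loss, $|z_e-T_e\Jh|\le\eta$ for all $e\in D$, then $\supn{\Jh-J}\le C(\eps^\beta+\eta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Delta=\Jh-J$ and $M=\supn{\Delta}$. We may assume that $M>0$. Choose $x_0\in U$ with $\|\Delta(x_0)\|\ge M/2$, and put
\[
  t=\min\bigl(1,(M/(2\Lambda))^{1/\beta}\bigr).
\]
Since $[\Delta]_\beta\le2\Lambda\le Mt^{-\beta}$, Lemma \ref{Lm:Interp} applies to $\Delta$ with these $M$ and $t$. Let $C_2\ge1$ be a large constant, chosen below, and let $\eps_0=1/(2C_2)$. If $t\le C_2\eps$, then $t<1$ and $M=2\Lambda t^\beta\le2\Lambda(C_2\eps)^\beta$, as required. So assume that $\eps<t/C_2$.

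Let $h=Kt$. If $t<1$, let $\varphi$ be the cutoff \eqref{Eq:Cutoff}. If $t=1$, let $\varphi=1$. Put $\Psi=\varphi\Delta$. Then
\begin{equation}\label{Eq:Admissible}
  [\Jh-\Psi]_\beta\le\Lambda,
\end{equation}
by Lemma \ref{Lm:Blend} in the first case, and because $\Jh-\Psi=J$ in the second. For $e=(a,b)$, write $\varphi_e=\varphi(a)$.

\emph{Step 1: the mass of the cutoff.} We claim that
\begin{equation}\label{Eq:Mass}
  \av\varphi_e\lesssim t^d.
\end{equation}
This is clear if $t=1$. For $s\ge\eps$, the set $U\cap B(x_0,s)$ is covered by $\lesssim(s/\eps)^d$ balls of radius $\eps$ centered in $U$, so the pairs starting in it have total weight $\lesssim s^d$. For $t<1$ we obtain $\av\varphi_e\lesssim\sum_{j\ge0}\exp(-j)((j+1)h)^d\lesssim t^d$.

\emph{Step 2: the training pairs detect the error.} We claim that
\begin{equation}\label{Eq:Coercive}
  \av\varphi_e|T_e\Delta|^2\gtrsim M^2t^d.
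\end{equation}
Choose a unit vector $y\in\R^c$ such that $v=\Delta(x_0)^\top y$ has $|v|\ge M/2$. Let $0<\theta<1/2$ and $C_2\ge1/\theta$. If $x\in U\cap B(x_0,\theta t)$ and $e\in D_x$, then both endpoints of $e$ lie in $B(x_0,3\theta t)$. Lemma \ref{Lm:Interp} gives $|T_e\Delta-\Delta(x_0)u_e|\lesssim M\theta^\kappa$, and so
\[
  |T_e\Delta|^2\ge\tfrac12\langle u_e,v\rangle^2-C'M^2\theta^{2\kappa}
\]
with $C'\lesssim1$. Fix $\theta$ so that $C'\theta^{2\kappa}\le1/(16A)$. By Assumption \ref{As:Set},
\[
  \sum_{e\in D_x}\omega_e|T_e\Delta|^2\ge\frac{M^2\omega(D_x)}{16A}\ge\frac{M^2\eps^d}{16A^2}.
\]
By \eqref{Eq:Cube}, there are $\gtrsim(t/\eps)^d$ such points $x$ at mutual distances greater than $2\eps$. Their sets $D_x$ are disjoint, and $\varphi_e\ge\exp(-2)$ on each of them. This proves \eqref{Eq:Coercive}, with a constant independent of $C_2$.

In case (iii), \eqref{Eq:Residual} gives $|T_e\Delta|\lesssim\eta+\eps^\beta$, and the conclusion follows from \eqref{Eq:Mass} and \eqref{Eq:Coercive}.

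\emph{Step 3: comparing the losses.} By \eqref{Eq:Admissible} and Assumption \ref{As:Train},
\[
  \av|\rho_e-T_e\Delta|^2\le\av|\rho_e-T_e(\Delta-\Psi)|^2+\tau.
\]
With $Z=\av\langle\rho_e,T_e\Psi\rangle$, this reads
\[
  \av\bigl(|T_e\Delta|^2-|T_e(\Delta-\Psi)|^2\bigr)\le2Z+\tau.
\]
Along the segment of $e$, the cutoff differs from $\varphi_e$ by $\lesssim\varphi_e\eps/t$. Thus $T_e\Psi=\varphi_e(T_e\Delta-q_e)$ with $|q_e|\lesssim M\eps/t$. By convexity of the square,
\begin{align*}
  |T_e(\Delta-\Psi)|^2&=|(1-\varphi_e)T_e\Delta+\varphi_eq_e|^2\\
  &\le(1-\varphi_e)|T_e\Delta|^2+\varphi_e|q_e|^2.
\end{align*}
Consequently,
\[
  \av\varphi_e|T_e\Delta|^2\le\av\varphi_e|q_e|^2+2Z+\tau.
\]
By \eqref{Eq:Mass}, the first term on the right is $\lesssim M^2t^d/C_2^2$. We now fix $C_2$ so large that this term is at most half of the lower bound in \eqref{Eq:Coercive}. Then $M^2t^d\lesssim|Z|+\tau$.

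Suppose that $\tau\ge|Z|$. If $t<1$, we get $M^{2+d/\beta}\lesssim\tau$. If $t=1$, we get $M^2\lesssim\tau$. Since $\tau\le1$, in both cases $M\lesssim\tau^{\beta/(2\beta+d)}$. We may therefore assume that
\begin{equation}\label{Eq:Z}
  M^2t^d\lesssim|Z|.
\end{equation}

\emph{Step 4: bounding $Z$.} We have $|T_e\Psi|\lesssim\varphi_eM$. In case (i), \eqref{Eq:Residual} and \eqref{Eq:Mass} give $|Z|\lesssim\eps^\beta Mt^d$, so $M\lesssim\eps^\beta$.

In case (ii), we combine the terms for $e=(a,b)$ and $\bar e$. Since $u_{\bar e}=-u_e$,
\begin{align*}
  2Z={}&\av\langle\rho_e-\rho_{\bar e},\Psi(a)u_e\rangle\\
  &+\av\langle\rho_{\bar e},(\Psi(a)-\Psi(b))u_e\rangle.
\end{align*}
Let $\beta'=\min(\beta,2)$. Then $[J]_{\beta'}\lesssim1$. For $\beta>2$, this follows from Lemma \ref{Lm:Interp} applied to $J-J(x_0)$ at scale $1$. The difference
\[
  \rho_e-\rho_{\bar e}=2z_e-(J(a)+J(b))u_e
\]
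is twice the residual of the trapezoidal rule, which is exact in degree one. Hence $|\rho_e-\rho_{\bar e}|\lesssim r^{\beta'}$, by \eqref{Eq:Residual} with $\beta'$ in place of $\beta$. Moreover, $|\rho_{\bar e}|\le Lr$. As $m\ge1$, Lemma \ref{Lm:Interp} gives $[\Delta]_1\lesssim M/t$, so $\|\Psi(a)-\Psi(b)\|\lesssim\varphi_eMr/t$. Altogether,
\[
  |Z|\lesssim Mt^d(r^{\beta'}+r^2/t).
\]
By \eqref{Eq:Z}, either $M\lesssim r^{\beta'}$ or $Mt\lesssim r^2$. The second alternative means $M^{1+1/\beta}\lesssim r^2$ if $t<1$, and $M\lesssim r^2$ if $t=1$. Since $r\le1$ and $2\beta/(\beta+1)\le\beta'\le2$, every case gives $M\lesssim r^{2\beta/(\beta+1)}$.
\end{proof}

By Remark \ref{Rm:Compare}, part (iii) with $\beta=1$ recovers the $O(\eps)$ bound of \cite{LNV}, though not its explicit constant. Part (i) with $\beta=1$ reaches the same order with no hypothesis on the residuals.

\begin{remark}\label{Rm:Tau}
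The exponent of $\tau$ is sharp. Let $F=0$, and let $G$ be a smooth bump of radius $t\in[\eps,1]$ and height $\asymp t^\beta$, with $[G]_\beta\le\Lambda$. As in Step 1, $\Loss(G)\lesssim t^{2\beta+d}$. For $\beta=1$, this also shows that a loss of order $\eps^2$ permits an error of order $\eps^{2/(d+2)}$.
\end{remark}

\subsection{Random samples}

Let $X$ consist of $N$ independent points whose density $p$ on $U$ is bounded above and below by positive constants. In this subsection, constants may depend on these bounds, and in case (i) below on $k_{max}$. For $\beta>1$, put
\[
  \eps_N=\Bigl(\frac{\log N}{N^2}\Bigr)^{\frac{2}{d(\beta+3)}},\qquad r_N=\eps_N^{(\beta+1)/2}.
\]
A direct calculation gives
\begin{equation}\label{Eq:Scales}
  N^2r_N^d\eps_N^d=\log N,\qquad Nr_N^d=N^{-\frac{\beta-1}{\beta+3}+o(1)}.
\end{equation}
In particular, most sample points have no neighbor within distance $r_N$.

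\begin{theorem}\label{Th:Random}
With probability tending to $1$ as $N\to\infty$, the following bounds hold simultaneously for all $F$ and $\Jh$ that satisfy Assumptions \ref{As:F}, \ref{As:Net} and \ref{As:Train}.
\begin{enumerate}
\item[(i)] Let $k_{max}\ge1$ be fixed and $N^{-1/d}\le r_{max}\le\infty$. For a quadrature loss and $\tau\le(\log N/N)^{(2\beta+d)/d}$,
\[
  \supn{\Jh-J}\lesssim\Bigl(\frac{\log N}{N}\Bigr)^{\beta/d}.
\]
\item[(ii)] Let $\beta>1$, $k_{max}>4/(\beta-1)$ and $r_{max}=r_N$. For the original loss and $\tau\le\eps_N^{2\beta+d}$,
\[
  \supn{\Jh-J}\lesssim\eps_N^\beta=\Bigl(\frac{\log N}{N^2}\Bigr)^{\frac{2\beta}{d(\beta+3)}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $s=N^{-1/d}$ in case (i) and $s=r_N$ in case (ii). Put
\[
  n=N^2s^d,\qquad\eps=(C_3\log N/n)^{1/d},
\]
where $C_3$ is a large constant. The implied constants in the counts below do not depend on $C_3$. We have $\eps\to0$, $s/\eps\to0$, and $Ns^d\le1$ for large $N$. In case (ii), $\eps=C_3^{1/d}\eps_N$ and $r_N^{2\beta/(\beta+1)}=\eps_N^\beta$. By Theorem \ref{Th:Main}, it suffices to verify Assumption \ref{As:Set} with bounded $A$, and the symmetry of $D$ in case (ii).

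Fix an $(\eps/2)$-dense subset $Y$ of $U$ with $|Y|\lesssim\eps^{-d}\le N$. We compare $X$ with a Poisson process of intensity $Np$. That process has exactly $N$ points with probability at least $1/(3\sqrt N)$, and it is then distributed as $X$. So a union of $O(N)$ events, each of Poisson probability at most $N^{-3}$, has probability $o(1)$ for $X$.

\emph{Step 1: many pairs in each direction.} Let $y\in Y$. By \eqref{Eq:Cube}, $U\cap B(y,\eps/2)$ contains $\gtrsim(\eps/s)^d$ disjoint cubes of side $s$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and let $\delta=1/(64\sqrt d)$. Call such a cube, with center $w$, \emph{$i$-good} if it contains exactly two sample points,
\[
  a\in B(w,\delta s)\quad\text{and}\quad b\in B(w+s\mathbf e_i/8,\delta s).
\]
Then $|b-a|<s/4$, while every other sample point is farther than $s/4$ from $a$. Hence $e=(a,b)\in D$. Furthermore, $|u_e-\mathbf e_i|\le32\delta=1/(2\sqrt d)$.

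For the Poisson process, the cubes are $i$-good independently, each with probability $\gtrsim(Ns^d)^2$. The expected number of $i$-good cubes is thus $\gtrsim n\eps^d=C_3\log N$. For large $C_3$, Chernoff's inequality shows that their number is below half its mean with probability at most $N^{-3}$. So we may assume that there are $\gtrsim n\eps^d$ of them for every $y$ and $i$.

Every ball $B(x,\eps)$ with $x\in U$ contains some $B(y,\eps/2)$. Every unit vector $v$ has a coordinate with $|v_i|\ge1/\sqrt d$, and the pair in an $i$-good cube then has $|\langle u_e,v\rangle|\ge1/(2\sqrt d)$. Therefore
\begin{equation}\label{Eq:Many}
  |D_x|\ge\sum_{e\in D_x}\langle u_e,v\rangle^2\gtrsim n\eps^d.
\end{equation}

\emph{Step 2: not too many pairs.} We show that $\ell_e\le\eps$ for all $e\in D$ and that
\begin{equation}\label{Eq:Few}
  |D_x|\lesssim n\eps^d\quad\text{for all }x\in U.
\end{equation}
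In case (i) we have $n=N$. By Chernoff's inequality, we may assume that each ball $B(y,2\eps)$, $y\in Y$, contains $\lesssim N\eps^d$ sample points. This gives \eqref{Eq:Few}. By Step 1, each $B(x,\eps)$ contains more than $k_{max}$ sample points when $N$ is large, so $\ell_e\le\eps$.

In case (ii) we have $\ell_e<s\le\eps$. Let $k_0\le k_{max}$ be the least integer greater than $4/(\beta-1)$. The probability that some sample point has $k_0+1$ others within distance $s$ is $\lesssim N(Ns^d)^{k_0+1}$, which tends to $0$ by \eqref{Eq:Scales}. Outside this event, $D$ consists of all pairs at distance less than $s$, so it is symmetric. Also, every cube of side $2s$ then contains $\lesssim1$ sample points.

Consider the $2^d$ grids of mesh $2s$ shifted by the vectors in $\{0,s\}^d$. Each pair in $D$ lies in a single cell of one of these grids. Fix a grid and $y\in Y$, and count the cells that meet $B(y,2\eps)$ and contain at least two points. For the Poisson process, this count is a sum of independent indicators with mean $\lesssim(\eps/s)^d(Ns^d)^2=n\eps^d$. By Chernoff's inequality, it is $\lesssim n\eps^d$ except with probability $N^{-3}$. This gives \eqref{Eq:Few}.

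Finally, covering and packing $U$ with balls of radius $\eps$, we deduce from \eqref{Eq:Many} and \eqref{Eq:Few} that $|D|\asymp n$. Dividing both estimates by $|D|$ yields Assumption \ref{As:Set}.
\end{proof}

\begin{remark}\label{Rm:Fails}
For $d\ge2$ and fixed $k_{max}$, the theorem of \cite{LNV} does not apply to large random samples. Take $s=N^{-1/d}$, and modify the definition of a $1$-good cube by requiring $k_{max}$ points in the second ball instead of one. Among $\gtrsim N$ disjoint cubes, the Poisson process produces such a cube except with exponentially small probability, and hence so does $X$. Any two neighbor directions at its point $a$ have inner product at least $1-1/(2d)>1/d$, which violates the condition recalled in Remark \ref{Rm:Compare}.
\end{remark}

\subsection{Networks that satisfy the assumptions}

Assumption \ref{As:Train} compares $\Jh$ with maps that need not be networks. We show that it can be met by networks of size polynomial in $1/\tau$, and so polynomial in $N$ in Theorem \ref{Th:Random}. We use the swish activation function $\sigma$ of \cite{LNV}. The passage from polynomials to networks follows Mhaskar \cite{Mhaskar}.

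We need the following form of Jackson's theorem \cite{BBL}. If $f$ is smooth and supported in a fixed ball, then for every $q>m$ there is a polynomial $P$ of degree at most $q$ such that, on that ball,
\begin{equation}\label{Eq:Jackson}
  \max_{|\gamma|\le m+1}|\partial^\gamma(f-P)|\lesssim\frac1q\max_{|\gamma|=m+2}\sup|\partial^\gamma f|.
\end{equation}

\begin{proposition}\label{Pr:Net}
In the setting of Theorem \ref{Th:Main}(i) or (ii), suppose that $\supn{J}\le L_0$, and allow constants to depend on $L_0$. For every $0<\tau\le1$ there is a hidden layer of $\lesssim\tau^{-d(m+3)/\kappa}$ neurons, chosen independently of $F$ and $X$, such that some linear output layer gives a network satisfying Assumptions \ref{As:Net} and \ref{As:Train}.
\end{proposition}
\begin{proof}
Let $G$ minimize $\Loss$ under the constraint $[G]_\beta\le\Lambda$, up to $\tau/2$. The proof of Theorem \ref{Th:Main} did not use that $\Jh$ is a network, so $\supn{G}\lesssim1$. Since also $|z_e|\le L_0$, it suffices to find, for $0<s<1/2$, a network $G'$ with $[G']_\beta\le\Lambda$ and $\supn{G'-G}\lesssim s^\kappa$. Indeed, then $|\Loss(G')-\Loss(G)|\lesssim s^\kappa$, and we take $s^\kappa$ to be a small multiple of $\tau$.

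Translate $U$ so that it contains a ball $B(0,R_0)$. The map $x\mapsto G((1-s)x)$ is defined on $(1-s)^{-1}U\supseteq U+B(0,sR_0)$. Extend it by zero and convolve it with a standard mollifier of radius $sR_0/2$. The derivatives of order $m+2$ of the resulting map $G_1$ are $\lesssim s^{-m-2}$. On $U$ we have $[G_1]_\beta\le(1-s)^\beta\Lambda$, and $\supn{G_1-G}\lesssim s^\kappa$ by Lemma \ref{Lm:Interp}.

Apply \eqref{Eq:Jackson} to the entries of $G_1$, with $q$ a large multiple of $s^{-m-3}$. We obtain a polynomial map $P$ with $\Lambda-[P]_\beta\gtrsim s$ and $\supn{P-G}\lesssim s^\kappa$.

Since $\sigma$ is analytic and not a polynomial, there is $b_0\in\R$ at which none of its derivatives vanishes. We have
\[
  \sigma^{(|\gamma|)}(b_0)\,x^\gamma=\partial_w^\gamma\,\sigma(\langle w,x\rangle+b_0)\big|_{w=0}.
\]
The forward difference quotients in $w$ with step $\zeta$ converge to the right side in $C^{m+1}(\overline U)$ as $\zeta\to0$. They involve only the $(q+1)^d$ neurons with $w\in\zeta\{0,\dots,q\}^d$. The possible polynomials $P$ form a bounded set in a finite dimensional space, so a single small $\zeta$ produces the required $G'$ for all of them.
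\end{proof}

With this hidden layer fixed, both the loss and the constraint are convex in the output weights. A solution of this convex problem satisfies Assumption \ref{As:Train}. So does a constrained minimizer over any larger class of networks.

\section{Optimality of the rates}

In this section we show that both rates in Theorem \ref{Th:Random} are sharp. For the original loss, a radius below $r_N$ leaves holes in the training set. A radius above $r_N$ biases the estimator, already for a quadratic function.

\begin{theorem}\label{Th:Lower}
Let $U=(0,1)^d$ and $c=1$, and let the $N$ sample points be independent and uniform. There is $\theta>0$ for which the following statements hold, where the suprema are over all $F$ satisfying Assumption \ref{As:F}.
\begin{enumerate}
\item[(i)] Every estimator $\Jh$ computed from the sample satisfies
\[
  \sup_F\Pr\bigl(\supn{\Jh-J}\ge\theta(\log N/N)^{\beta/d}\bigr)\to1.
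\]
\item[(ii)] Let $\beta>1$ and $k_{max}\ge N$, and let $r_{max}$ be any function of $N$. Let $\Jh$ be computed from $X$ and the values of $F$ at the endpoints of the training pairs. Suppose that it satisfies Assumptions \ref{As:Net} and \ref{As:Train} for the original loss, with $\tau\le\theta\eps_N^{2\beta+d}$, whenever $D$ is nonempty. Then
\[
  \sup_F\Pr\bigl(\supn{\Jh-J}\ge\theta\eps_N^\beta\bigr)\to1.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: hidden cells.} Divide $U$ into cubes $Q$ of side $\ell$, where $1/\ell$ is an integer, with centers $y_Q$. Fix a smooth function $\psi$ supported in $(-\frac14,\frac14)^d$ with $\nabla\psi(0)\ne0$. For signs $\xi_Q=\pm1$, let
\[
  F_\xi(x)=\sum_Q\xi_Q\,\ell^{\beta+1}\psi((x-y_Q)/\ell).
\]
The derivatives of order $j\le m+1$ of its Jacobian matrix are $\lesssim\ell^{\beta-j}$. After multiplying $\psi$ by a small constant, every $F_\xi$ therefore satisfies Assumption \ref{As:F}.

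Call $Q$ \emph{hidden} if the estimator receives no value of $F$ in $y_Q+(-\frac\ell4,\frac\ell4)^d$. Choose the signs independently and uniformly. An estimator with error less than $\ell^\beta|\nabla\psi(0)|$ determines all the signs. Given $X$, this has probability at most $2^{-j}$ if $j$ cells are hidden. Hence, if the number of hidden cells tends to infinity in probability, then for suitable fixed signs the error is $\gtrsim\ell^\beta$ with probability tending to $1$.

For (i), take $\ell^d\sim\log N/(2N)$. The number of empty cells has mean $\ell^{-d}(1-\ell^d)^N=N^{1/2+o(1)}$. Its variance is at most its mean, because $(1-2\ell^d)^N\le(1-\ell^d)^{2N}$. Chebyshev's inequality proves (i).

For (ii), write $r=r_{max}$. The estimates in the remaining steps are uniform in $r$.

\emph{Step 2: the case $r\le r_N$.} Take $\ell\sim\theta_1\eps_N$ with a small constant $\theta_1$. For large $N$ we have $r_N<\ell/4$, so a cell is hidden if it contains no two points within distance $r_N$.

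Condition on the assignment of points to cells. At least half of the cells contain at most $2N\ell^d$ points. Place the points of such a cell one at a time. Each of them excludes a fraction at most $(2r_N/\ell)^d$ of the cell. So, independently of the other cells, no close pair occurs with probability at least
\begin{align*}
  (1-2^{d+1}Nr_N^d)^{2N\ell^d}&\ge\exp(-2^{d+3}N^2r_N^d\ell^d)\\
  &=N^{-2^{d+3}\theta_1^d+o(1)},
\end{align*}
by \eqref{Eq:Scales}. There are $\ell^{-d}=N^{4/(\beta+3)+o(1)}$ cells. For small $\theta_1$, the number of hidden cells thus tends to infinity in probability, and Step 1 applies.

\emph{Step 3: two averages when $r>r_N$.} Put
\[
  s=\min(r,1),\quad t=s^{2/(\beta+1)},\quad\varphi(x)=\exp(-x_1/t).
\]
Then $\eps_N\le t\le1$, and $\varphi$ is a cutoff at scale $t$. The set $D$ consists of all pairs at distance less than $r$. Each pair has $\ell_e\le\sqrt d\,s\le\sqrt d\,t$, so $\varphi\asymp\varphi_e$ along its segment. Let $v_e$ be the first coordinate of $u_e$. We claim that, with probability tending to $1$,
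\begin{equation}\label{Eq:Averages}
  \av\varphi_e\asymp t,\qquad\av\varphi_e\ell_e^2v_e^4\asymp s^2t.
\end{equation}

For each $x\in U$, the set $U\cap B(x,r)$ has volume $\asymp s^d$. By \eqref{Eq:Cube}, a subset of volume $\gtrsim s^d$ consists of points $y$ with $|y_1-x_1|\gtrsim s$. Also, $\int_U\varphi\asymp t$. So the sums
\[
  \sum_{e\in D}\varphi_e\quad\text{and}\quad s^{-2}\sum_{e\in D}\varphi_e\ell_e^2v_e^4
\]
both have mean $\asymp N^2s^dt$. Terms belonging to disjoint pairs of sample points are independent, so both variances are $\lesssim N^2s^dt+N^3s^{2d}t$. The ratio of the variance to the squared mean is therefore
\[
  \lesssim\frac{1}{N^2s^dt}+\frac{1}{Nt}\le\frac{1+Nr_N^d}{\log N}\to0,
\]
where we used $s\ge r_N$, $t\ge\eps_N^d$ and \eqref{Eq:Scales}. The same calculation with $1$ in place of $\varphi$ and $t$ gives $|D|\asymp N^2s^d$ with probability tending to $1$. Chebyshev's inequality proves \eqref{Eq:Averages}.

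\emph{Step 4: the bias when $r>r_N$.} Assume \eqref{Eq:Averages}, and let $F(x)=Lx_1^2/2$. Then $[J]_\beta=0$, $[J]_1=L$ and
\[
  \rho_e=\rho_{\bar e}=L\ell_ev_e^2/2.
\]
Let $\lambda,\delta\in(0,1)$ be small constants. Suppose, for a contradiction, that $\Delta=\Jh-J$ satisfies $\supn{\Delta}\le2\Lambda(\delta t)^\beta$. Put
\[
  H=J+\lambda t^\beta\mathbf e_1^\top,\qquad G=(1-\varphi)\Jh+\varphi H.
\]
If $\lambda+2\Lambda\delta^\beta\le2\Lambda K^{-\beta}$, then Lemma \ref{Lm:Blend}, with $t/K$ in place of $t$, gives $[G]_\beta\le\Lambda$. We have $G-J=(1-\varphi)\Delta+\varphi\lambda t^\beta\mathbf e_1^\top$. Expanding the losses and using convexity of the square, we obtain
\begin{align}
  -\tau&\le\Loss(G)-\Loss(\Jh)\notag\\
  &\le-2\lambda t^\beta\av\rho_e\varphi_ev_e+2\av\rho_e\Psi(a)u_e\label{Eq:Gain}\\
  &\qquad+\lambda^2t^{2\beta}\av\varphi_e,\notag
\end{align}
where $\Psi=\varphi\Delta$ and $e=(a,b)$.

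By the mean value theorem, $\varphi(a)-\varphi(b)=\ell_ev_e\varphi(w)/t$ for some $w$ on the segment of $e$. Combining $e$ with $\bar e$, and using \eqref{Eq:Averages} and $s^2=t^{\beta+1}$, we find
\[
  \av\rho_e\varphi_ev_e=\frac L4\av\ell_ev_e^3(\varphi(a)-\varphi(b))\gtrsim t^{\beta+1}.
\]
Next, Lemma \ref{Lm:Interp} at scale $\delta t$ gives $[\Delta]_1\lesssim(\delta t)^{\beta-1}$. Hence $\|\Psi(a)-\Psi(b)\|\lesssim\varphi_es(\delta t)^{\beta-1}$, and
\begin{align*}
  |\av\rho_e\Psi(a)u_e|&=\tfrac12|\av\rho_e(\Psi(a)-\Psi(b))u_e|\\
  &\lesssim s^2(\delta t)^{\beta-1}t=\delta^{\beta-1}t^{2\beta+1}.
\end{align*}
Substituting into \eqref{Eq:Gain} yields
\[
  \tau\ge\bigl(\theta_2\lambda-C_4\lambda^2-C_4\delta^{\beta-1}\bigr)t^{2\beta+1},
\]
with positive constants $\theta_2$ and $C_4$ independent of $\lambda$ and $\delta$. Choosing first $\lambda$ and then $\delta$ small, we get $\tau\gtrsim t^{2\beta+1}\ge\eps_N^{2\beta+d}$. This is a contradiction if $\theta$ is small. Therefore $\supn{\Delta}>2\Lambda(\delta t)^\beta\gtrsim\eps_N^\beta$.
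\end{proof}

For $r_N<r\le1$, Step 4 gives an error $\gtrsim r^{2\beta/(\beta+1)}$. Thus the exponent of $r$ in Theorem \ref{Th:Main}(ii) is sharp as well.

\section{Conclusion and future work}

Minimizing the mean squared loss of \cite{LNV} under a smoothness constraint controls the error of the estimated Jacobian matrix at every point of the domain, without any orthogonality condition on the neighbors of a sample point. For smooth functions and random samples, the original loss with a small search radius converges at order $4\beta/(\beta+3)$ in the sample spacing, up to a logarithm. A quadrature loss converges at the optimal order $\beta$.

Several questions remain. Our results concern exact sample values and constrained near-minimizers, and we have not shown that unconstrained stochastic gradient descent finds such a network. The width in Proposition \ref{Pr:Net} is probably far from optimal. Finally, for radii above $r_N$, Theorem \ref{Th:Lower}(ii) assumes that all neighbors within the radius are used. We have not proved the corresponding lower bound when $k_{max}$ truncates the neighbor lists.

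\end{document}
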